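# On a Reduced Block Successive Overrelaxation Method for Symmetric Semidefinite Linear Complementarity Problems, with a Rate Independent of the Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cottle and Pang added a reduction step to block successive overrelaxation. Assuming feasibility and a restriction on recession directions, they proved that some accumulation point of the iterates is a solution. We enlarge their reduction so that the columns in the support of each iterate are linearly independent. For every linear complementarity problem with a nonzero symmetric positive semidefinite matrix, the resulting method either stops with an exact certificate of infeasibility or converges to a solution. For relaxation factors in $[1,\omega^*]$, $\omega^*<2$, the residual satisfies a global geometric bound whose constants depend only on the matrix, its partition and $\omega^*$. Without reductions, such a bound fails for every singular matrix of this class with positive definite diagonal blocks. Our leading constant is very large. Two variants remove it: one solves a linear program at each iteration, and the other is a strongly underrelaxed point method.

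**Key Words:** Block successive overrelaxation, linear complementarity problem, quadratic programming, reduction, global linear convergence, stalling.

## 1. Introduction

Relaxation methods for singular quadratic programs can stall: the iterates creep along a null vector of the Hessian while the residual stays fixed. The purpose of this paper is to show that an extension of a device of Cottle and Pang [3] bounds this delay in terms of the matrix alone. We consider the linear complementarity problem $(q,M)$: find $y\in R^N$ such that

$$g(y):=q+My\ge0,\qquad y\ge0,\qquad y'g(y)=0. \tag{1}$$

In [3] the data have the form $M=FAF'$, $q=f+FAc$, and three hypotheses are imposed:

- (A1) $A$ is symmetric and positive semidefinite;
- (A2) the system $FAx\le f$ is consistent;
- (A3) all nonzero solutions of $AF'y=0$, $f'y=0$, $y\ge0$ have the same support.

Cottle and Pang combine the block successive overrelaxation (BSOR) method of [2] with a *reduction*, namely a ratio test along a null vector described by (A3). Their Theorem 4.1 states that the algorithm reaches a solution or has an accumulation point that is one.

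Until Section 5, our only blanket assumption is

- (A) $M$ is symmetric, positive semidefinite and nonzero.

Under (A), problem (1) is equivalent to the program

$$\text{minimize } \psi(y)=q'y+\tfrac12y'My\quad\text{subject to } y\ge0. \tag{2}$$

We measure progress by $\sigma(y)=\|r(y)\|$, where

$$r_j(y)=g_j(y)\ \text{ if } y_j>0,\qquad r_j(y)=\min\{g_j(y),0\}\ \text{ if } y_j=0.$$

Later work showed that reductions are not needed for convergence. Luo and Tseng [14] proved that regular splitting methods converge whenever (1) is solvable; see also De Pierro and Iusem [6]. The rate is asymptotically linear [15]. For Hildreth's method, Deutsch and Hundal [7] obtained a convergence factor determined by the constraint normals, with a leading constant that depends on the remaining data. Wang and Lin [18] proved global linear convergence of feasible descent methods, with a factor that depends on $q$ and the starting point. Global rates for box constraints are also studied in [9].

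The dependence on $q$ is a property of these methods. Take

$$M=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad q=-(1,\,1+1/k)',\qquad y^0=0.$$

After $k$ projected Gauss–Seidel sweeps, $y^k=(1/k,1)'$ and $\sigma(y^k)=1/k$. No geometric bound holds for all $q$, even though $M$ is fixed and $q$ is bounded. Stalling of this kind is studied for Dykstra's algorithm in [1].

We apply the ratio test to null vectors supported by the current iterate until none remains. Theorem 4.1 shows that this method needs neither (A2) nor (A3): either the whole sequence converges to a solution, or infeasibility is proved in finitely many steps. For relaxation factors in $[1,\omega^*]$ with $\omega^*<2$, it also gives

$$\sigma(y^k)^2\le C\theta^k\sigma(y^0)^2\qquad\text{for all } q,\ y^0 \text{ and } k, \tag{3}$$

with explicit constants $C$ and $\theta<1$ that depend only on $M$, its partition and $\omega^*$. This uniform estimate is the main contribution. By Proposition 3.4, neither the method of [2] nor that of [3] satisfies it when $M$ is singular with positive definite diagonal blocks.

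Theorems 4.2 and 4.3 remove the constant $C$ for two variants of the method. Section 5 gives a weaker uniform bound for polyhedral constraints and for indefinite matrices with positive definite diagonal blocks.

## 2. Preliminary discussion

Norms are Euclidean, and $\|d\|_M=(d'Md)^{1/2}$. If $A$ is positive definite and $y^*$ solves (1), then $\|y-y^*\|_M$ is the error, in the $A^{-1}$ norm, of the primal point $x=-A(c+F'y)$.

A *certificate* is a vector $h$ with

$$h\ge0,\qquad Mh=0,\qquad q'h<0.$$

Under (A), problem (1) is solvable if and only if there is no certificate [4]. In the notation of [3], this is condition (A2). In particular, the set $\mathcal K(M)$ of vectors $q$ for which (1) is solvable is closed.

For $y\ge0$ we have

$$\sigma(y)=\min\{\|g(y)-w\|: w\ge0,\ w'y=0\}, \tag{4}$$

and the minimum is attained at $w=g(y)-r(y)$. Thus $y$ solves $(q-r(y),M)$, and

$$\sigma(y)\ge\delta:=\operatorname{dist}(q,\mathcal K(M)). \tag{5}$$

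Call an index set $S$ *independent* if the corresponding columns of $M$ are linearly independent. For $S\neq\emptyset$ this means that $M_{SS}$ is positive definite. Let $\nu\le2^N$ be the number of independent sets, and put

$$\lambda=\min\{\lambda_{\min}(M_{SS}): S\ne\emptyset \text{ independent}\}>0.$$

A vector $y\ge0$ is *reduced* if its support is independent.

The first two propositions are Lipschitz estimates of a familiar type; compare [16]. We prove them to identify the constant. Both also hold, with the same $\lambda$, for principal submatrices of $M$.

**Proposition 2.1.** *For each $d\in R^N$ there is a vector $d^\circ$ such that each $d^\circ_j$ lies between $0$ and $d_j$, $Md^\circ=Md$, and $\lambda\|d^\circ\|^2\le\|d\|_M^2$.*

*Proof.* Among the vectors with the first two properties, let $d^\circ$ have least norm. Consider

$$P=\{u: Mu=Md,\ \operatorname{supp}u\subset\operatorname{supp}d^\circ,\ u_jd_j^\circ\ge0\text{ for all }j\}.$$

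If $P$ had a nonzero recession direction, subtracting a small multiple of it from $d^\circ$ would preserve the two properties and lower the norm. Hence $P$ is a polytope. Each vertex $u$ has independent support, so $\lambda\|u\|^2\le u'Mu=d'Md$. Finally, $d^\circ$ is a convex combination of vertices. □

**Proposition 2.2.** *If $y$ solves $(q,M)$ and $\tilde y$ solves $(\tilde q,M)$, then $\sqrt\lambda\,\|y-\tilde y\|_M\le\|q-\tilde q\|$. In particular, if $y^*$ solves (1), then*

$$\sqrt\lambda\,\|y-y^*\|_M\le\sigma(y)\qquad\text{for all }y\ge0. \tag{6}$$

*Proof.* Let $d=y-\tilde y$. Complementarity gives $d_j(q-\tilde q+Md)_j\le0$ for each $j$. These inequalities persist when the factor $d_j$ is replaced by $d_j^\circ$. Adding them, we obtain

$$\|d\|_M^2=(d^\circ)'Md\le\|q-\tilde q\|\,\|d^\circ\|\le\|q-\tilde q\|\,\|d\|_M/\sqrt\lambda.\qquad\square$$

We also use Fukushima's regularized gap function [8],

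$$\Theta(y)=\max\{-g(y)'d-\tfrac\lambda2\|d\|^2: y+d\ge0\}.$$

On $R^N_+$ it is continuous and nonnegative, and its zeros are the solutions of (1). For an independent set $S$, let $y^S$ be the unique minimizer of $\psi$ over the nonnegative vectors supported in $S$.

**Proposition 2.3.** *If $y$ is reduced and has support $S$, then*

$$\tfrac\lambda2\|y-y^S\|^2\le\psi(y)-\psi(y^S)\le\Theta(y)\le\frac{\sigma(y)^2}{2\lambda}.$$

*Proof.* On vectors supported in $S$, the function $\psi$ is strongly convex with modulus $\lambda$. This gives the first inequality and, on taking $d=y^S-y$, the second. If $y+d\ge0$, then $(g(y)-r(y))'d\ge0$, so $-g(y)'d\le\sigma(y)\|d\|$. This gives the third. □

## 3. Estimates for the component maps

Partition the variables into $m$ blocks, with corresponding submatrices $M_{il}$. The subscripts $i,l$ refer to blocks and $j$ to a single coordinate. Fix $\omega^*\in(0,2)$ and put

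$$\mu=\max_i\|M_{ii}\|,\qquad \kappa=\frac\mu\lambda,\qquad K=\frac{4m^2\kappa}{\omega^*(2-\omega^*)},\qquad\theta=1-\frac1K. \tag{7}$$

Then $\kappa\ge1$ and $K\ge4$. The Cauchy–Schwarz inequality for the form defined by $M$ gives

$$\|M_{il}u\|^2\le\mu\,u'M_{ll}u\qquad\text{for all } i,l,u. \tag{8}$$

The *$i$-th block step* minimizes $\psi$ over the nonnegative values of block $i$, with the other blocks held at their current values. Let $\hat y_i$ be the minimizer nearest to $y_i$, and let $\Delta_i=\hat y_i-y_i$. The step replaces $y_i$ by $y_i+\omega_i\Delta_i$. As in [3], the factor $\omega_i$ may be any number with

$$\min\{1,\omega^*\}\le\omega_i\le\omega^*,\qquad y_i+\omega_i\Delta_i\ge0.$$

If the subproblem has no minimizer, it has a certificate. Padded with zeros, this is a certificate for (1), and we stop. A *sweep* consists of block steps $1,\dots,m$, in that order.

Our first estimate is of the kind used for block coordinate descent in [12].

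**Proposition 3.1.** *If a sweep leads from $y\ge0$ to $z$, then $\Theta(y)\le K(\psi(y)-\psi(z))$.*

*Proof.* The gradient of the $i$-th subproblem at $\hat y_i$ is

$$w_i=g_i(y)+\sum_{l<i}\omega_lM_{il}\Delta_l+M_{ii}\Delta_i.$$

Put $s_i=-w_i'\Delta_i$ and $\beta_i=\Delta_i'M_{ii}\Delta_i$. Optimality of $\hat y_i$ gives

$$-w_i'd_i\le s_i\quad\text{whenever } y_i+d_i\text{ is feasible}. \tag{9}$$

In particular $s_i\ge0$. Write $s=\sum s_i$, $\beta=\sum\beta_i$ and $T=\sum\sqrt{\beta_i}$. Expanding $\psi$ along each step yields

$$\psi(y)-\psi(z)=\sum_i\Big(\omega_is_i+\frac{\omega_i(2-\omega_i)}2\beta_i\Big)\ge\frac{\omega^*(2-\omega^*)}2(s+\beta). \tag{10}$$

By (8), $\|w_i-g_i(y)\|\le2\sqrt\mu\,T$. Hence $\|w-g(y)\|^2\le4m\mu T^2\le4m^2\mu\beta$. If $y+d$ is feasible, (9) now gives

$$-g(y)'d-\tfrac\lambda2\|d\|^2\le s+\frac{\|w-g(y)\|^2}{2\lambda}\le2m^2\kappa(s+\beta).$$

Combine this with (10). □

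**Proposition 3.2.** *If $\omega^*\ge1$ and a sweep leads from $y\ge0$ to $z$, then*

$$\sigma(z)^2\le2\lambda K(\psi(y)-\psi(z)),\qquad \sigma(z)^2\le(18\kappa)^m\sigma(y)^2.$$

*Proof.* Keep the preceding notation. We have $w\ge0$ and $w'\hat y=0$. If $\hat y_j=0$ for a coordinate $j$ in block $i$, then $0\le z_j=(1-\omega_i)y_j\le0$. Hence $w'z=0$. Moreover,

$$g_i(z)-w_i=(\omega_i-1)M_{ii}\Delta_i+\sum_{l>i}\omega_lM_{il}\Delta_l.$$

By (4) and (8),

$$\sigma(z)^2\le4m\mu T^2\le4m^2\mu\beta. \tag{11}$$

The first assertion follows from (10).

For the second, set $X_i=\sigma(y)+2\sqrt\mu\sum_{l\le i}\sqrt{\beta_l}$. The vector $y_i$ would solve the $i$-th subproblem if

$$r_i(y)+\sum_{l<i}\omega_lM_{il}\Delta_l$$

were subtracted from its linear term. This perturbation has norm at most $X_{i-1}$. Proposition 2.2, applied to $M_{ii}$, gives $\sqrt{\lambda\beta_i}\le X_{i-1}$. Therefore

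$$X_i\le(1+2\sqrt\kappa)X_{i-1}\le3\sqrt\kappa\,X_{i-1}.$$

By (11), $\sigma(z)^2\le mX_m^2\le m(9\kappa)^m\sigma(y)^2$, and $m\le2^m$. □

We next define the reduction. A *circuit* is a unit vector $h$ with $Mh=0$ whose support is minimal among such vectors. There are finitely many circuits. If $y\ge0$ is not reduced, its support contains the support of a circuit. An *elementary reduction* takes any such circuit $h$ and proceeds as follows.

1. If $q'h\ne0$, choose the sign of $h$ so that $q'h<0$. If $q'h=0$, take $j\in\operatorname{supp}h$ minimizing $y_j/|h_j|$, and choose the sign so that $h_j<0$.
2. If $h\ge0$, stop: $h$ is a certificate.
3. Otherwise replace $y$ by $y+th$, where $t=\min\{y_j/|h_j|:h_j<0\}$.

Step 3 shrinks the support, leaves $g$ unchanged, and increases neither $\psi$ nor $\sigma$. The *reduction map* repeats this operation until the vector is reduced, which takes at most $N$ repetitions. Similar steps maintain independence in active-set methods such as [11]. Here they are never followed by a minimization over the whole support.

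The two tie-breaking rules above prevent jumps between different solutions.

**Proposition 3.3.** *Let $\bar y$ be a reduced solution of (1). There is a constant $c_0$ such that $\|y^+-\bar y\|\le c_0\|y-\bar y\|$ whenever $y^+$ arises from $y\ge0$ by one block step or one elementary reduction.*

*Proof.* Consider a step in block $i$, and let $d$ be $\hat y_i-\bar y_i$ padded with zeros. The linear terms of the subproblems at $y$ and at $\bar y$ differ by $O(\|y-\bar y\|)$. Propositions 2.2 and 2.1 therefore give $\|d^\circ\|=O(\|y-\bar y\|)$.

The null vector $h=d-d^\circ$ satisfies $\bar y+h\ge0$, so $q'h\ge0$ by optimality of $\bar y$. Hence the nonnegative vector $\hat y_i-h_i=\bar y_i+d_i^\circ$ also solves the subproblem at $y$. Since $\hat y_i$ is the solution nearest to $y_i$, we get $\|\Delta_i\|=O(\|y-\bar y\|)$.

Now consider an elementary reduction along a circuit $h$. If $q'h<0$, then $g(\bar y)'h<0$. Some $j$ thus has $h_j<0$ and $g_j(\bar y)>0$, and so $\bar y_j=0$. If $q'h=0$, some $j\in\operatorname{supp}h$ has $\bar y_j=0$ because $\bar y$ is reduced. In both cases the rule gives

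$$t\le y_j/|h_j|\le\|y-\bar y\|/|h_j|.$$

There are only finitely many circuits, so the assertion follows. □

The next result shows that the reduction cannot be omitted from (3). We write $\psi^*$ for the optimal value of (2).

**Proposition 3.4.** *Suppose that $M$ is singular and its diagonal blocks are positive definite. There is $\eta>0$ with the following property. For each $k$ there exist $q$ and $y^0\ge0$, with $q+My^0>0$, such that any $k$ sweeps without reductions give*

$$\sigma(y^k)\ge\eta\,\sigma(y^0)>0,\qquad\psi(y^k)-\psi^*\ge\tfrac12(\psi(y^0)-\psi^*).$$

*Proof.* Choose a unit null vector $h$ and a vector $a>0$ with $a'h<0$. Let $y^0=(t,\dots,t)'$ and $q=a-My^0$, so that $g(y^0)=a$.

At each block step, $\lambda\|\Delta_i\|^2\le\beta_i\le-g_i'\Delta_i$, where $g$ is the current gradient. Thus $\|\Delta_i\|\le\|g\|/\lambda$. By induction over the $km$ steps, $\|y^k-y^0\|$ is bounded independently of $t$, and so is $\psi(y^0)-\psi(y^k)$.

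For large $t$ we therefore have $y^k>0$, and

$$\sigma(y^k)=\|g(y^k)\|\ge|h'g(y^k)|=|a'h|.$$

Take $\eta=|a'h|/\|a\|$. Finally, $y^0+th\ge0$, so $\psi(y^0)-\psi^*\ge t|a'h|\to\infty$. □

These problems satisfy the Slater condition. Hence (A2) and (A3) hold, and the reductions of [3] are the identity. The proposition thus applies to the algorithm of [3] as well.

## 4. The Fully Reduced BSOR Algorithm

Given any nonnegative vector, apply the reduction map to obtain $y^0$. Iteration $k$ performs a sweep from $y^k$ to $z^k$ and then reduces $z^k$ to obtain $y^{k+1}$. The algorithm stops only when it finds a certificate. If it reaches a solution, the sequence is constant from then on. The relaxation factors and circuits may be chosen afresh at every step.

**Theorem 4.1.** *Assume (A), let $0<\omega^*<2$, and define $K$ and $\theta$ by (7). The following hold for every $q$ and every nonnegative starting vector.*

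*(a) If (1) has no solution, the algorithm stops with a certificate after finitely many iterations.*

*(b) If (1) has a solution, the whole sequence converges to a reduced solution $y^\infty$, and $\|y^k-y^\infty\|=O(\theta^{k/2})$. The implied constant may depend on the run.*

*(c) If $\omega^*\ge1$, every iterate satisfies*

$$\sigma(y^k)^2\le C\theta^k\sigma(y^0)^2,\qquad C=\big(4K(18\kappa)^m\big)^{\nu}. \tag{12}$$

*Consequently, in case (b), $\lambda\|y^k-y^\infty\|_M^2\le C\theta^k\sigma(y^0)^2$. In case (a), at most $K\ln\big(C\sigma(y^0)^2/\delta^2\big)$ iterations are completed, where $\delta>0$ is given by (5).*

The proof compares $\psi(y^k)$ with the numbers $\psi(y^S)$, $S$ independent, which we call *levels*. Their positions depend on $q$, but there are never more than $\nu$ of them.

Let $S_k$ be the support of $y^k$, and put $\bar y^k=y^{S_k}$. Let $\ell_k$ be the largest level not exceeding $\psi(y^k)$; it exists because $\psi(\bar y^k)\le\psi(y^k)$. Set

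$$\varphi_k=\psi(y^k)-\ell_k,\qquad E_k=\psi(y^k)-\psi(z^k).$$

Call a completed iteration *regular* if $\ell_{k+1}=\ell_k$.

**Lemma 4.1.** *Every completed iteration satisfies $\varphi_k\le\Theta(y^k)\le KE_k$. At most $\nu-1$ completed iterations are not regular, and every regular iteration satisfies*

$$E_k\le\varphi_k,\qquad\varphi_{k+1}\le\theta\varphi_k.$$

*Proof.* Since $\ell_k\ge\psi(\bar y^k)$, the first assertion follows from Propositions 2.3 and 3.1. The sequence $\ell_k$ is nonincreasing, so it changes at most $\nu-1$ times. In a regular iteration,

$$0\le\varphi_{k+1}\le\varphi_k-E_k\le(1-1/K)\varphi_k.\qquad\square$$

**Lemma 4.2.** *If the algorithm does not stop, then $\Theta(y^k)=O(\theta^k)$, $\|y^k-\bar y^k\|=O(\theta^{k/2})$, and $\Theta(\bar y^k)=0$ for all large $k$.*

*Proof.* All late iterations are regular, so $\Theta(y^k)\le K\varphi_k=O(\theta^k)$ for large $k$. Proposition 2.3 gives the second estimate. The points $\bar y^k$ range over a finite set. Any of them that occurs infinitely often is an accumulation point of $\{y^k\}$, and is a zero of $\Theta$ by continuity. □

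*Proof of Theorem 4.1.* If the algorithm does not stop, Lemma 4.2 produces a solution. This proves (a).

If (1) is solvable, no certificate exists and the algorithm does not stop. For large $k$, the point $\bar y^k$ is one of finitely many reduced solutions. An iteration consists of at most $m+N$ of the operations in Proposition 3.3. Hence

$$\|y^{k+1}-\bar y^k\|=O(\|y^k-\bar y^k\|)\to0.$$

It follows that $\|\bar y^{k+1}-\bar y^k\|\to0$, so $\bar y^k$ is eventually constant. Lemma 4.2 now gives (b).

For (c), suppose that iterations $k,\dots,k+n-1$ are regular, where $n\ge1$. Reductions do not increase $\sigma$. Proposition 3.2, Lemma 4.1 and Proposition 2.3 therefore give

$$\sigma(y^{k+n})^2\le2\lambda KE_{k+n-1}\le2\lambda K\theta^{n-1}\varphi_k\le K\theta^{n-1}\sigma(y^k)^2\le2K\theta^n\sigma(y^k)^2.$$

If iteration $k$ is not regular, the second part of Proposition 3.2 gives

$$\sigma(y^{k+1})^2\le(18\kappa)^m\sigma(y^k)^2\le2(18\kappa)^m\theta\,\sigma(y^k)^2.$$

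Any initial segment of the run consists of at most $\nu$ strings of regular iterations and at most $\nu-1$ other iterations. Multiplying the estimates proves (12). The two consequences follow from (6), (5) and $\theta\le e^{-1/K}$. □

Thus $\sigma^2$ falls by a factor $\varepsilon$ within $\lceil K\ln C+K\ln(1/\varepsilon)\rceil$ iterations, whatever the vector $q$. The delay $K\ln C$ may be exponential in $N$. We give two ways to remove it.

The first is to reduce as far as possible. A *minimal reduction* replaces $z$ by any solution of the linear program

$$\text{minimize } q'u\quad\text{subject to } Mu=Mz,\ u\ge0. \tag{13}$$

On this feasible set, $\psi(u)-q'u$ is constant. The program is unbounded exactly when a certificate exists.

**Theorem 4.2.** *Assume (A), let $0<\omega^*<2$, and let (1) be solvable. If all reductions, including the initial one, are minimal, then*

$$\tfrac12\|y^k-y^*\|_M^2\le\psi(y^k)-\psi^*\le\theta^k(\psi(y^0)-\psi^*)$$

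*for every $k$ and every solution $y^*$.*

*Proof.* Let $d=y^*-y^k$ and $h=d-d^\circ$. Then $Mh=0$ and $y^k+h\ge0$, so minimality gives $q'h\ge0$. Consequently $\psi(y^k+d^\circ)=\psi^*-q'h\le\psi^*$. Since $y^k+d^\circ\ge0$, Propositions 2.1 and 3.1 give

$$\psi(y^k)-\psi^*\le-g(y^k)'d^\circ-\tfrac\lambda2\|d^\circ\|^2\le\Theta(y^k)\le KE_k.$$

Thus each iteration multiplies the gap by at most $\theta$. The left inequality follows from $g(y^*)'(y^k-y^*)\ge0$. □

The second way is modelled on the cancel-and-tighten method for network flows of Goldberg and Tarjan [10]; see also Karzanov and McCormick [13]. Here an SOR sweep takes the place of the tightening step.

Call $h\ne0$ *steep at $y$* if $Mh=0$ and $h_jr_j(y)<0$ for every $j\in\operatorname{supp}h$. Such a vector satisfies $q'h=g(y)'h=r(y)'h<0$. If $h\ge0$, it is a certificate and we stop. Otherwise we *cancel* it by moving from $y$ along $h$ as far as nonnegativity permits.

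A cancellation leaves $g$ unchanged. It changes $r$ only by turning at least one positive component into zero. Hence it does not increase $\sigma$, and no steep vector remains after at most $N$ cancellations.

Suppose that $M$ has unit diagonal, as scaling can arrange whenever the diagonal is positive. Let $L$ be the strictly lower triangular part of $M$. The usual projected point SOR sweep from $y$ to $z$ is

$$z=\max\{0,\ y-\omega(g(y)+L(z-y))\}, \tag{14}$$

evaluated one coordinate at a time.

**Theorem 4.3.** *Assume (A), let $M$ have unit diagonal, and let $0<\omega\le\lambda/(8N^2)$. Let each iteration cancel steep vectors until none remains and then perform (14). For every $q$ and $y^0\ge0$, every iterate generated satisfies*

$$\sigma(y^k)^2\le(1-\omega\lambda/2)^k\sigma(y^0)^2.$$

*Proof.* Let $y$ have no steep vector, and write $r=r(y)$, $\sigma=\sigma(y)$. Apply Proposition 2.1 to $d=-r$. The vector $d-d^\circ$ would be steep if it were nonzero. Hence $d^\circ=d$, and

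$$r'Mr\ge\lambda\sigma^2. \tag{15}$$

The entries of $M$ have modulus at most 1. So $M$, $L$ and $M-L$ have norm at most $N$. Also $\lambda\le1$, whence $\omega N\le1/8$.

Put $u=(z-y)/\omega$ and $w=g(y)+\omega Lu+u$. By (14), $w\ge0$ and $w'z=0$. Since $g(y)-r$ is nonnegative and orthogonal to $y$, we have $(z-y)'(w-g(y)+r)\le0$, that is,

$$u'(r+u+\omega Lu)\le0.$$

It follows that $\|u\|\le2\sigma$ and

$$\|u\|^2\le\sigma^2-\|r+u\|^2-2\omega u'Lu.$$

Now $g(z)-w=\omega(M-L)u-u$. By (4),

$$\begin{aligned}\sigma(z)^2&\le\|u\|^2-2\omega u'(M-L)u+\omega^2N^2\|u\|^2\\&\le\sigma^2-\|r+u\|^2-2\omega u'Mu+4\omega^2N^2\sigma^2.\end{aligned}$$

On the other hand, (15) gives

$$\omega\lambda\sigma^2\le2\omega\|r+u\|_M^2+2\omega\|u\|_M^2\le\|r+u\|^2+2\omega u'Mu.$$

Therefore $\sigma(z)^2\le(1-\omega\lambda+4\omega^2N^2)\sigma^2\le(1-\omega\lambda/2)\sigma^2$. □

As before, (6) converts this estimate into an error bound when (1) is solvable. When it is not, (5) bounds the number of iterations before a certificate is found.

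## 5. An extension

The argument with levels also applies to the polyhedral program of [3, Section 5], and it does not require $\psi$ to be convex. Consider

$$\text{minimize }\psi(y)\quad\text{subject to } y\in Y=Y_1\times\dots\times Y_m. \tag{16}$$

Here each $Y_i=\{y_i:B_iy_i\le b_i\}$ is nonempty and contains no line. Let $\rho$ be the total number of inequalities. We replace (A) by

- (A′) $M$ is symmetric, and (8) holds for some $\mu>0$.

This condition forces the diagonal blocks to be positive semidefinite. It holds under (A), and it holds for every symmetric matrix with positive definite diagonal blocks.

Let $V(y)$ be the null space of the constraint rows active at $y$. Call $y$ *reduced* if $M$ is positive definite on $V(y)$; this includes the case $V(y)=\{0\}$. Choose $\lambda\in(0,\mu]$ so that $d'Md\ge\lambda\|d\|^2$ on every null space of a set of constraint rows on which $M$ is positive definite. With these $\mu$ and $\lambda$, define $\kappa$, $K$ and $\theta$ as in (7). None of these numbers depends on $q$ or the $b_i$.

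Define $\Theta$ and the sweep with $Y$ in place of the orthant. The zeros of $\Theta$ are the Karush–Kuhn–Tucker points of (16). A block subproblem without a minimizer is a convex quadratic program that is unbounded along a feasible ray. In that event we stop.

For an elementary reduction, take $0\ne h\in V(y)$ with $h'Mh\le0$, signed so that $g(y)'h\le0$. If $g(y)'h=0$, choose the sign so that the ray $\{y+th:t\ge0\}$ leaves $Y$. The function $\psi$ is nonincreasing on this ray. If the ray stays in $Y$, then $\psi\to-\infty$ along it, and we stop. Otherwise we move to its last feasible point, which lowers $\dim V(y)$.

**Theorem 5.1.** *Assume (A′), let $0<\omega^*<2$, and start the algorithm at a point of $Y$. Either it stops with a feasible ray on which $\psi\to-\infty$, or all of the following hold.*

*(a) The iterates are bounded and have at most $2^\rho$ accumulation points, each a Karush–Kuhn–Tucker point of (16).*

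*(b) $\Theta(y^k)=O(\theta^k)$.*

*(c) Let $G=\psi(y^0)-\lim_k\psi(y^k)$ and $0<\varepsilon<1$. The number of indices $k$ with $\Theta(y^k)>\varepsilon G$ is at most $2^\rho\big(2+K\ln(K/\varepsilon)\big)$.*

*Proof.* Suppose that the algorithm does not stop. Take as levels the minimum values of $\psi$ on those nonempty faces of $Y$ on whose direction spaces $M$ is positive definite. There are at most $2^\rho$ such faces, and each has a unique minimizer. Let $\bar y^k$ be the minimizer on the smallest face containing $y^k$.

The first two inequalities of Proposition 2.3 follow, as before, from strong convexity on this face. The proof of Proposition 3.1 uses only the symmetry of $M$, the inequality $\kappa\ge1$, (8) and (9), so it is unchanged. Lemmas 4.1 and 4.2 therefore hold with $2^\rho$ in place of $\nu$. This gives (a) and (b).

The final level equals $\lim_k\psi(y^k)$, so $\varphi_k\le G$ for all $k$. Number the regular iterations at a given level by $n=0,1,\dots$. The $n$-th of them satisfies $\Theta(y^k)\le K\varphi_k\le K\theta^nG$. This bound exceeds $\varepsilon G$ for at most $1+K\ln(K/\varepsilon)$ values of $n$. Each level accounts for at most one further iteration, and (c) follows. □

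We do not claim convergence of the whole sequence in this setting.

## 6. Concluding remarks

The work of Cottle and Pang was motivated by the capacitated quadratic transportation problem. There $F$ is totally unimodular, with one column for each of the $p$ arcs, and $A$ is diagonal with entries in an interval $[a_1,a_2]$, $a_1>0$.

Any set of independent rows of $F$ contains a nonsingular square submatrix of full row size, whose inverse has entries $0,\pm1$. Hence $\lambda\ge a_1/p^2$. For the partition into supply, demand, lower-bound and upper-bound constraints we have $m=4$ and $\mu\le2pa_2$, so $\kappa\le2p^3a_2/a_1$. After scaling $M$ to unit diagonal, $\lambda\ge a_1/(p^3a_2)$.

Consequently, Theorem 4.2 with fixed $\omega^*$, and Theorem 4.3 with $\omega=a_1/(8N^2p^3a_2)$, need a number of iterations per digit of accuracy that is polynomial in $p$ and $a_2/a_1$. This number is independent of the supplies, demands, capacities and linear costs. Exact algorithms of other kinds are available for such problems [17, 5]; our results concern the behaviour of relaxation methods.

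The reductions have a cost. Those of Theorem 4.1 require Gaussian elimination, though only after a sweep has brought a new index into the support. Theorem 4.2 requires the linear program (13), and finding a steep vector for Theorem 4.3 is in general a linear feasibility problem. We report no computational experience. We also leave open whether some simple rule for choosing circuits makes the delay in Theorem 4.1 polynomial in $N$ and $\kappa$.

## References

1. H.H. Bauschke, R.S. Burachik, D.B. Herman and C.Y. Kaya, "On Dykstra's algorithm: finite convergence, stalling, and the method of alternating projections", *Optimization Letters* 14 (2020) 1975–1987.
2. R.W. Cottle, G.H. Golub and R.S. Sacher, "On the solution of large, structured linear complementarity problems: The block partitioned case", *Applied Mathematics and Optimization* 4 (1978) 347–363.
3. R.W. Cottle and J.S. Pang, "On the convergence of a block successive overrelaxation method for a class of linear complementarity problems", Management Science Research Report 462, Carnegie-Mellon University, July 1980.
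4. R.W. Cottle, J.S. Pang and R.E. Stone, *The Linear Complementarity Problem* (Academic Press, Boston, 1992).
5. B. Cui, H. Li and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming", arXiv:2610.07465 (2026).
6. A.R. De Pierro and A.N. Iusem, "Convergence properties of iterative methods for symmetric positive semidefinite linear complementarity problems", *Mathematics of Operations Research* 18 (1993) 317–333.
7. F. Deutsch and H. Hundal, "The rate of convergence of Dykstra's cyclic projections algorithm: The polyhedral case", *Numerical Functional Analysis and Optimization* 15 (1994) 537–565.
8. M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems", *Mathematical Programming* 53 (1992) 99–110.
9. E. Gladin and E. Ibodova, "Boundary geometry and global rates of cyclic coordinate descent for SVM duals", arXiv:2609.39240 (2026).
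10. A.V. Goldberg and R.E. Tarjan, "Finding minimum-cost circulations by canceling negative cycles", *Journal of the ACM* 36 (1989) 873–886.
11. D. Goldfarb and A. Idnani, "A numerically stable dual method for solving strictly convex quadratic programs", *Mathematical Programming* 27 (1983) 1–33.
12. M. Hong, X. Wang, M. Razaviyayn and Z.-Q. Luo, "Iteration complexity analysis of block coordinate descent methods", *Mathematical Programming* 163 (2017) 85–114.
13. A.V. Karzanov and S.T. McCormick, "Polynomial methods for separable convex optimization in unimodular linear spaces with applications", *SIAM Journal on Computing* 26 (1997) 1245–1275.
14. Z.-Q. Luo and P. Tseng, "On the convergence of a matrix splitting algorithm for the symmetric monotone linear complementarity problem", *SIAM Journal on Control and Optimization* 29 (1991) 1037–1060.
15. Z.-Q. Luo and P. Tseng, "Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem", *SIAM Journal on Optimization* 2 (1992) 43–54.
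16. O.L. Mangasarian and T.-H. Shiau, "Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems", *SIAM Journal on Control and Optimization* 25 (1987) 583–595.
17. L.A. Végh, "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives", *SIAM Journal on Computing* 45 (2016) 1729–1761.
18. P.-W. Wang and C.-J. Lin, "Iteration complexity of feasible descent methods for convex optimization", *Journal of Machine Learning Research* 15 (2014) 1523–1548.
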